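# Short Policies for Stochastic Set Packing: A Logarithmic Threshold between NP and PSPACE

Claude

*Autonomous unpublished manuscript*

## Abstract

In Stochastic Set Packing, each of $n$ items has a value and occupies an independent random subset of $d$ elements. The subset is revealed when the item is inserted, and the first collision ends the process. Dean, Goemans and Vondrák showed that non-adaptive policies can lose a factor $\Theta(\sqrt d)$, and asked whether the optimal adaptive policy can be found or characterized.

We characterize the adaptive optimum up to a logarithmic factor. Every instance has a fixed list of items and a price for which the following rule is within $O(\log n)$ of optimal: scan the list, and insert an item if its value is at least the price times its current collision probability. The guarantee has a short certificate. Hence, for explicitly given distributions, approximating the adaptive optimum within $O(\log n)$ is an NP-complete promise problem. In contrast, we prove that approximating it within $c\log n/\log\log n$ is PSPACE-complete, for some $c>0$. Unless $PSPACE=MA$, no policies of polynomial size improve the worst-case ratio of our rule by more than $O(\log\log n)$.

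Larger capacities behave differently. For Stochastic $b$-matching with a uniform capacity $B=\Theta(\sqrt{\log d})$, approximation within $d^{\Omega(1/B)}$ is PSPACE-hard under quasi-polynomial reductions. This matches the known non-adaptive algorithm up to the constant in the exponent. Finally, the adaptivity gap of every Stochastic Packing instance with finitely supported sizes is $O(\sqrt n)$, whatever the dimension, and this is tight for Set Packing.

## 1 Stochastic Set Packing

We work in the model of Dean, Goemans and Vondrák [10], a packing integer program with independent random columns. An item must be selected before its size is known and cannot be withdrawn afterwards. A solution is therefore a decision tree, which may be exponentially larger than the instance.

**Definition 1.1. (Stochastic Packing)** *There are $n$ items with values $v_i\ge 0$ and independent, finitely supported random sizes $S_i\in\mathbb R_+^d$, and a capacity vector $b$. Items are inserted one at a time, each at most once, and each size is observed upon insertion. When the total size exceeds $b$ in some coordinate, the process ends and the overflowing item earns nothing.*

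*In Stochastic $b$-matching with uniform capacity $B$, the sizes are 0/1 vectors, identified with subsets of $[d]$, and $b=(B,\dots,B)$ for an integer $B\ge1$. Stochastic Set Packing is the case $B=1$.*

An adaptive policy chooses the next item, or stops, according to the sizes seen so far. A non-adaptive policy is a fixed ordering. Their optimal expected values are denoted by $ADAPT$ and $NONADAPT$, and the ratio is the *adaptivity gap*. We write $v(F)=\sum_{i\in F}v_i$. The following class lies between these two kinds of policy.

**Definition 1.2. (List policy)** *In Stochastic Set Packing, the risk of item $j$ against $U\subseteq[d]$ is*
$$\rho_j(U)=\Pr[S_j\cap U\neq\emptyset].$$
*A list policy is given by an ordered list of items and a price $\Lambda\geq 0$. It scans the list once and inserts item $j$ if and only if $v_j\ge\Lambda\,\rho_j(O)$, where $O$ is the set of currently occupied elements.*

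In computational statements, each distribution is given explicitly by its outcomes and their rational probabilities.

**Definition 1.3.** *The $\alpha$-gap problem is to distinguish $ADAPT\ge V$ from $ADAPT<V/\alpha$, given an instance and a number $V>0$. A family of policies, one for each instance, is short if each policy is computed by a Boolean circuit of size polynomial in the description of the instance. The circuit may depend on the instance in an arbitrary way.*

The gap problem is in PSPACE for every $\alpha\ge1$, since $ADAPT$ can be computed by a recursion of depth $n$.

The first question raised in [10] is whether one can find or characterize the optimal adaptive policy. There are two separate obstacles. A good policy may be hard to *find*, as already happens with deterministic sizes. It may also be impossible to *describe* concisely. NP-hardness says nothing about the second obstacle, and an adaptivity gap rules out only one kind of description. Our subject is how much value a short policy must lose.

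**1.1 Known results.** For Stochastic Set Packing, [10] proves that the adaptivity gap is $\Theta(\sqrt d)$ and gives an $O(\sqrt d)$-approximation. For sizes in $[0,1]^d$ and any uniform capacity $B\geq1$, it gives a non-adaptive $O(d^{1/B})$-approximation. It also proves that exact optimization with general sizes is PSPACE-hard in dimension 2. That reduction separates the expected values by an exponentially small relative amount, and it does not apply to Set Packing. Deterministic Set Packing is NP-hard to approximate within $n^{1-\epsilon}$ or $d^{1/2-\epsilon}$, by the hardness of stable set [22].

When each item is confined to a known set of $k$ elements, adaptive policies achieve ratio $2k$ [4], and later work achieves $k+o(k)$ [8, 1]. These policies skip items that might collide. Without the sparsity assumption, we know of no earlier short policies with a subpolynomial ratio. Policies with a fixed order, or with few observations, have been studied for Stochastic Knapsack [11, 5]. In stochastic probing, adaptivity gaps are polylogarithmic under very general constraints [15, 16, 19], but there an unwanted outcome can be discarded.

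PSPACE-hardness of approximation is known for stochastic satisfiability [9], and within some constant for online stochastic matching [18].

**1.2 Our results.** The table lists approximation factors for Set Packing (SP) and for $b$-matching with a uniform capacity $B=\Theta(\sqrt{\log d})$ (BM). Entries in square brackets are from [10]. The starred entry uses a quasi-polynomial reduction.

| | Polynomial time | Short policies | PSPACE-hard | Adaptivity gap in terms of $n$ |
|---|---|---|---|---|
| SP | $[\,O(\sqrt d)\,]$ | $O(\log n)$ | $\Omega(\log n/\log\log n)$ | $\Theta(\sqrt n)$ |
| BM | $[\,O(d^{1/B})\,]$ | $[\,O(d^{1/B})\,]$ | $d^{\Omega(1/B)}$ * | $O(\sqrt n)$ |

Section 2 determines the adaptivity gap as a function of the number of items. Sections 3 and 4 show that, for Set Packing, list policies reduce this loss from $\sqrt n$ to $O(\log n)$. The proof replaces the linear program of [10] by a deterministic condition that determines $ADAPT$ within $O(\log n)$ on every instance. A good list can be found with an NP oracle. It cannot be found in polynomial time unless $P=NP$.

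Sections 5 and 6 prove PSPACE-hardness of approximation within $c\log n/\log\log n$. The gap problem for Set Packing thus has three regimes. It is PSPACE-complete below roughly $\log n$, NP-complete from there up to roughly $\sqrt d$, and polynomial beyond that. In particular, the PSPACE threshold is exponentially smaller than the adaptivity gap.

Section 7 shows that the logarithmic bound does not extend to $b$-matching, and hence not to general Stochastic Packing, unless PSPACE has quasi-polynomial Merlin–Arthur proofs. We leave open the remaining $\log\log n$ factor for Set Packing and the power of short policies for constant $B\ge2$.

## 2 The adaptivity gap with $n$ items

We begin with an example in which all the benefit of adaptivity comes from skipping items.

**Lemma 2.1.** *There are instances of Stochastic Set Packing with $ADAPT\ge \frac{\sqrt n}{7}\,NONADAPT$.*

*Proof.* The elements are the pairs $(i,j)$ with $1\le i<j\le n$. Item $j$ has value 1 and draws a uniform target $\tau_j\in[n]$. It occupies all $(i,j)$ with $i<j$, and also $(j,\tau_j)$ if $\tau_j>j$. Items $i<j$ collide exactly when $\tau_i=j$.

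Scan the items in increasing order and skip those already targeted. No collision occurs, and each item is inserted with probability at least $(1-1/n)^{n-1}\ge1/e$. On the other hand, any $k$ fixed items fit with probability $\prod_{s<k}(1-s/n)\le e^{-(k-1)^2/2n}$. Summing over $k$ gives $NONADAPT\le1+\sqrt{\pi n/2}$. ∎

For the upper bound, we show that a sparse random sample of the items chosen by a policy has almost the sizes it would have if it were chosen in advance. Subsampling is used to neutralize adaptivity in a different setting in [7]. Below, $D(\cdot\|\cdot)$ is relative entropy, with natural logarithms.

**Lemma 2.2.** *Let $A$ be the set of items attempted by a deterministic policy. Let $Q$ contain each item independently with probability $q$, and let $F=A\cap Q$. If $S'$ is an independent copy of the sizes, then*
$$D\big((F,(S_i)_{i\in F})\,\big\|\,(F,(S'_i)_{i\in F})\big)\le q^2n\ln2 .$$

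*Proof.* Reveal all sizes in an order $i_1,\dots,i_n$, first following the policy and then taking the remaining items by index. Let $H_t$ be the history after $t$ steps. Then $H_{t-1}$ determines both $i_t$ and whether $i_t\in A$.

Fix $Q$ and a possible value $f$ of $F$. Let $P_f$ be the law of all the sizes conditioned on $F=f$. Define a second law $P_f'$ by the same revealing process. If $i_t\in f$, draw $S_{i_t}$ from its prior. Otherwise draw it from $P_f(\cdot\mid H_{t-1})$, or from the prior if this is undefined. Under $P'_f$ the sizes of the items in $f$ can be drawn in advance, so they have their prior product law.

By data processing, the relative entropy of the sizes in $f$ from that product law is at most $D(P_f\|P'_f)$. In the chain rule for this quantity, only steps with $i_t\in f\subseteq Q$ contribute. Averaging over $f$ gives the bound
$$\sum_t\mathbf E\big[\mathbf 1\{i_t\in Q\}\,J_t(Q,H_{t-1})\big],$$
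where $J_t(Q,h)$ is the mutual information between $S_{i_t}$ and $A\cap Q$ given $H_{t-1}=h$.

Since $h$ determines whether $i_t\in A$, the number $J_t(Q,h)$ does not depend on whether $i_t\in Q$. When we average over $Q$, the indicator can therefore be replaced by $q$. For fixed $Q$, the chain rule shows that $\sum_t\mathbf E J_t(Q,H_{t-1})$ is the entropy of $A\cap Q$, which is at most $|Q|\ln2$. The average is at most $q\cdot qn\ln2$, and forgetting $Q$ cannot increase relative entropy. ∎

**Theorem 2.1.** *Every instance of Stochastic Packing satisfies $ADAPT\le600\sqrt n\ NONADAPT$.*

*Proof.* Put $N_0=NONADAPT$, and let $p_i$ be the probability that item $i$ fits alone, so $p_iv_i\le N_0$. A policy attempts at most 2 items with $p_i<1/2$ in expectation, and these earn at most $2N_0$. Set their values to zero. The new adaptive optimum $W$ is at least $ADAPT-2N_0$, and all values are now at most $2N_0$.

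Let $q=1/(16\sqrt n)$. If $2N_0\geq qW/16$, then $W\le512\sqrt n\,N_0$ and we are done. So assume that all values are at most $qW/16$. Take an optimal policy, with $A$ and $F$ as in Lemma 2.2.

Up to and including the step at which the attempted value reaches $W/2$, the policy earns at most $9W/16$. Afterwards it earns at most $W$ in expectation, since its continuation could also be run from an empty knapsack. Hence $\Pr[v(A)\ge W/2]\ge7/16$. Given such an $A$, Chebyshev's inequality yields
$$\Pr[v(F)<qW/4]\le\frac{4\max_iv_i}{q\,v(A)}\le\frac12 .$$
The set $F$ fits unless it contains the last attempted item, which has probability at most $q\le 1/16$. Thus, with probability at least $5/32$, the set $F$ fits and $v(F)\ge qW/4$.

By Lemma 2.2 and Pinsker's inequality, using the fresh sizes $S'$ changes this probability by less than $0.04$, so it remains above $1/9$. Sampling $F$ by simulation and then inserting it is a mixture of non-adaptive policies. Therefore $N_0\ge qW/36$, and $W\le576\sqrt n\,N_0$. ∎

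The proof uses only the fact that a subcollection of a feasible collection of outcomes is feasible. It applies to every constraint with that property.

## 3 A certificate for the adaptive optimum

In this section and the next we consider Stochastic Set Packing. Define the marginal risk
$$\rho_j(X\mid U)=\rho_j(U\cup X)-\rho_j(U)=\Pr[S_j\cap X\ne\emptyset,\ S_j\cap U=\emptyset].$$
It is nonincreasing in $U$, and the union bound gives
$$\rho_j(X_1\cup\dots\cup X_k)\le\rho_j(U)+\sum_s\rho_j(X_s\mid U).\tag{1}$$
Let $\kappa=\lceil2\log_2(12n)\rceil$. Note that $\kappa\ge8$ and $\kappa\ge2(1+\ln 4n)$.

**Definition 3.1.** *Let $V>0$ and $\theta_j=2v_j/V$. A plan for $V$ is an ordered list $(F,\prec)$ of distinct items of positive value, with a set $U_j\subseteq[d]$ for each $j\in F$, such that $v(F)\ge V/4$ and, for every $j\in F$,*
$$\rho_j(U_j)\le\theta_j\qquad\text{and}\qquad\sum_{i\in F:\ i\prec j}a_{ij}\le\kappa .$$
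*Here $a_{ij}=\mathbf E\min\{1,\rho_j(S_i\mid U_j)/\theta_j\}$, the expectation being over $S_i$.*

The number $\theta_j$ is the risk that item $j$ can afford. It can afford to have all of $U_j$ occupied, and $a_{ij}$ measures the additional danger from item $i$.

We extract a plan from one run of the optimal policy. Following a random path of the decision tree, with martingale bounds along it, is a method used for stochastic probing in [15]. Here we apply it separately to the risk of each item. A policy may pick an item because it happened to escape all earlier sets, but among $n$ items this luck accounts for only $O(\log n)$ units of expected danger.

**Lemma 3.1.** *If $ADAPT\ge V$, then there is a plan for $V$.*

*Proof.* If some $v_j>V$, take $F=\{j\}$ and $U_j=\emptyset$. Assume from now on that all values are at most $V$.

Let an optimal deterministic policy attempt $i_1,i_2,\dots$, and put $O_t=S_{i_1}\cup\dots\cup S_{i_t}$. Given the history, attempt $t$ overflows with probability $\rho_{i_t}(O_{t-1})$. There is at most one overflow, so
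$$\mathbf E\sum_t\rho_{i_t}(O_{t-1})\le1 .$$
Call attempt $t$ *risky* if $\rho_{i_t}(O_{t-1})>\theta_{i_t}$. By the definition of $\theta$, the risky attempts have expected total value at most $V/2$.

Now fix an item $j$ with $v_j>0$. Define
$$X_s=\min\{1,\rho_j(S_{i_s}\mid O_{s-1})/\theta_j\},$$
and let $m_s$ be the expectation of $X_s$ given the first $s-1$ outcomes. Both are zero after the run ends. Since $e^{-x}\le1-x/2$ on $[0,1]$, the conditional expectation of $e^{-X_s}$ is at most $e^{-m_s/2}$. Hence
$$\Phi_t=\exp\Big(\sum_{s\le t}(m_s/2-X_s)\Big)$$
is a nonnegative supermartingale with $\Phi_0=1$. Call $j$ *lucky* if $\Phi_t\ge4n$ for some $t$. By the maximal inequality this has probability at most $1/(4n)$. So the lucky items have expected total value at most $V/4$.

The attempted items have expected total value at least $V$. There is therefore a run in which the attempted items that are neither risky nor lucky have total value at least $V/4$. Fix this run. Let $F$ consist of those items that have positive value, in the order attempted. For $j=i_t\in F$, set $U_j=O_{t-1}$.

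Since $j$ is not risky, $\rho_j(U_j)\le\theta_j$. The marginal risks telescope, so $\sum_{s<t}X_s\le\rho_j(O_{t-1})/\theta_j\le1$. Since $j$ is not lucky,
$$\sum_{s<t}m_s\le2(1+\ln4n)\le\kappa .$$
Finally, $O_{s-1}\subseteq U_j$ for $s<t$, and marginal risk is nonincreasing in the conditioning set. Thus $a_{i_sj}\le m_s$, which gives the last condition. ∎

## 4 The list policy

A plan was read off from one particular run. We now turn it into a policy that works with fresh outcomes.

**Lemma 4.1.** *From a plan for $V$ one can compute in polynomial time a list policy with expected value at least $V/(22\kappa)$. It overflows with probability at most $1/\kappa$, and the bound on its value holds even if an overflow forfeits everything.*

*Proof.* Distribute the items of $F$, in order, among $2\kappa$ classes. Put $j$ in a class that minimizes the sum of $a_{ij}$ over its current members $i$. This sum is at most $1/2$. Some class has value at least $W=V/(8\kappa)$.

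If that class has an item of value at least $W$, use this item alone. Otherwise, let $F'$ be the shortest prefix of the class with $v(F')\ge W$, so $v(F')<2W$. Use the list $F'$ with price $\Lambda=V/4$. This policy inserts $j$ exactly when its risk is at most $2\theta_j$. Its overflow probability is at most
$$\sum_{j\in F'}2\theta_j=\frac{4v(F')}V<\frac1\kappa .$$

Draw all the sizes in advance, including those of skipped items. For $j\in F'$ let
$$Y_j=\sum_{i\in F':\ i\prec j}\min\{1,\rho_j(S_i\mid U_j)/\theta_j\}.$$
We have $\mathbf EY_j\le1/2$, so $Y_j<1$ with probability at least $1/2$. In that event no term is truncated. By (1), the risk of $j$ against the union of all earlier sets in $F'$ is then at most $2\theta_j$. The occupied set is contained in this union, so $j$ is not skipped.

Thus, with probability at least $1/2-1/\kappa\ge3/8$, item $j$ is inserted and the whole run has no overflow. The expected value on runs without overflow is at least $3W/8>V/(22\kappa)$. ∎

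Applying both lemmas with $V=ADAPT$ gives the main positive result.

**Theorem 4.1.** *Every instance of Stochastic Set Packing has a list policy with expected value at least*
$$\frac{ADAPT}{22\lceil2\log_2(12n)\rceil}.$$

**Theorem 4.2.** *For Stochastic Set Packing and $\alpha\ge22\kappa$, the $\alpha$-gap problem is in NP. It is NP-complete if also $\alpha\le n^{1-\epsilon}$ for a fixed $\epsilon>0$. A list policy of value at least $ADAPT/(44\kappa)$ can be found in polynomial time with an NP oracle.*

*Proof.* A plan has polynomial size. It can be checked in polynomial time, since $a_{ij}$ is computed by enumerating the outcomes of items $i$ and $j$. By Lemma 3.1 a plan exists when $ADAPT\ge V$. By Lemma 4.1 none exists when $ADAPT<V/(22\kappa)$. NP-hardness holds for deterministic instances [22], by representing each vertex of a graph by its incident edges.

For the last claim, let $v_{\max}$ be the largest value, so $v_{\max}\le ADAPT\le nv_{\max}$. Use the oracle to find a plan for the largest $V=2^kv_{\max}\le nv_{\max}$ that has one. Then $V\geq ADAPT/2$, and Lemma 4.1 applies. ∎

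## 5 A game that tolerates missing randomness

A packing policy is free to omit items. If we encode a game against nature, the policy can omit most of nature's moves and make up their outcomes itself. The usual interactive proof for PSPACE [17, 20, 21] does not survive this, because one well-chosen challenge lets the prover win. We modify it so that such challenges only postpone the prover's defeat.

Let $\Psi$ be a prenex quantified 3-CNF formula of length $N$ with $\nu\ge1$ variables. Deciding its truth is PSPACE-complete. We use Shen's arithmetization.

**Fact 5.1.** [21] *Let $R=\nu(\nu+1)$. Over any finite field $\mathbb F$ there are polynomials $P_0,\dots,P_R$ in $\nu$ variables, of total degree at most $3N$, with the following properties. The polynomial $P_0$ has an explicit arithmetic formula of polynomial size. The polynomial $P_R$ is the constant 1 if $\Psi$ is true and 0 otherwise. For $\ell\ge1$,*
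$$P_\ell(a)=G_\ell\big(a,P_{\ell-1}(a^0),P_{\ell-1}(a^1)\big),$$
*where $G_\ell$ is computable in polynomial time, and $a^0,a^1$ arise from $a$ by setting one coordinate, specified by $\ell$, to 0 and to 1.*

Here $P_0$ arithmetizes the clauses. The quantifiers are then eliminated one by one, and all variables are linearized before each elimination.

Let $g\le 2N$ be a power of two, and let $T=gR$. Let $|\mathbb F|$ be the least power of two that is at least $12NT$, and enumerate the field as $\xi_1,\xi_2,\dots$.

**The game.** A *claim at level $\ell$* is a statement $P_\ell(a)=y$. Initially there is one claim, $P_R(0)=1$. Claims are never removed. Each round $t=1,\dots,T$ proceeds as follows.

1. For each $\ell\ge1$, let the current claims at level $\ell$ be $P_\ell(a_s)=y_s$ for $s=1,\dots,u$, where $u\le T$. Let $\gamma_\ell:\mathbb F\to\mathbb F^\nu$ be the curve of degree less than $2u$ with $\gamma_\ell(\xi_{2s-1})=a_s^0$ and $\gamma_\ell(\xi_{2s})=a_s^1$. If $u=0$, let $\gamma_\ell=0$.
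2. The prover sends a message $h^t=(h_1,\dots,h_R)$ of univariate polynomials of degree at most $6NT$. It is *legal* if $h_1=P_0\circ\gamma_1$ and each claim at each level $\ell\geq1$ satisfies $y_s=G_\ell(a_s,h_\ell(\xi_{2s-1}),h_\ell(\xi_{2s}))$.
3. A challenge $r_t\in\mathbb F$ is chosen. For each $\ell\ge1$, the claim $P_{\ell-1}(\gamma_\ell(r_t))=h_\ell(r_t)$ is added.

Combining claims along a curve is a standard device, going back to [17]. The feature we need is that every old claim is checked again in every round.

A *position* of round $t$ is a sequence $\sigma=(h^1,r_1,\dots,r_{t-1},h^t)$, and $\sigma|_s$ is its prefix ending with $h^s$. A *play* is a position of round $T$ followed by $r_T$. Either is *legal* if all its messages are legal, which can be tested in polynomial time.

**Lemma 5.1.** *If $\Psi$ is true, the prover can play legally for all $T$ rounds against any challenges. If $\Psi$ is false, each legal position $\sigma$ has a set $\mathrm{Bad}(\sigma)$ of at most $|\mathbb F|/2$ challenges such that the following holds. In any legal position $\sigma$, at most $R$ of the challenges $r_s$ lie outside $\mathrm{Bad}(\sigma|_s)$.*

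*Proof.* If $\Psi$ is true, sending $h_\ell=P_{\ell-1}\circ\gamma_\ell$ is legal and keeps all claims true.

Suppose $\Psi$ is false, so the initial claim is false. Let $\ell$ be the lowest level with a false claim when the last message of $\sigma$ is sent. Legality makes all claims at level 0 true, so $\ell\ge1$. If $h_\ell=P_{\ell-1}\circ\gamma_\ell$, legality would make all claims at level $\ell$ true. Hence $h_\ell-P_{\ell-1}\circ\gamma_\ell$ is a nonzero polynomial of degree at most $6NT\le|\mathbb F|/2$. Let $\mathrm{Bad}(\sigma)$ be its set of roots.

A challenge outside this set creates a false claim at level $\ell-1$. The lowest false level never rises, because claims are kept. So it can fall at most $R$ times. ∎

Both of our reductions have the same form. The items are divided into $T$ rounds of $M$ *slots* each, where $g$ divides $M$. A slot may hold any number of items, and every item has value $1/M$. With probability $1-1/M$ an item is *silent*. Otherwise it *fires* a uniformly random $r\in\mathbb F$.

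The outcome determines the item's set. We give each outcome a private element, so that the set also reveals the outcome. A *feasible collection* is a set of outcomes of distinct items that fit together. A *commitment* for round $t$ is a feasible collection of $M/g$ outcomes from distinct slots of round $t$.

**Definition 5.1.** *An instance of this form, with uniform capacity $B$, represents the game if the following conditions hold.*

*(a) A feasible collection has at most $B$ items in any slot and at most $B$ firing items in any round.*

*(b) Each legal position of round $t$ designates one item in every slot of round $t$. The items designated by the positions of a legal play fit together, provided that in each round $t$ at most one fires, and it fires $r_t$.*

*(c) Each commitment $I$ for round $t$ determines a legal position $\sigma(I)$ of round $t$, with this property. Let a feasible collection $X$ contain commitments $I_t$ for $t\in\mathcal T\neq\emptyset$. Put $t^\ast=\max\mathcal T$ and $\sigma^\ast=\sigma(I_{t^\ast})$. Then for all but at most $R$ rounds $t\in\mathcal T\setminus\{t^\ast\}$, we have $\sigma^\ast|_t=\sigma(I_t)$, and every value fired in round $t$ of $X$ equals the challenge $r_t$ of $\sigma^\ast$.*

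**Lemma 5.2.** *Suppose that an instance represents the game. If $\Psi$ is true, then $ADAPT\ge gR/2$. If $\Psi$ is false, then $ADAPT\le7BR$.*

*Proof.* Suppose $\Psi$ is true, and follow the honest prover. In round $t$, insert the designated items one at a time until one fires or all are used. Take the fired value as $r_t$, or take $r_t=0$ if there is none. By (b) there is no overflow. Each round earns $1-(1-1/M)^M\ge1/2$ in expectation.

Suppose $\Psi$ is false, and fix a policy. Round $t$ becomes *committed* when its successfully inserted items first occupy $M/g$ slots. Let $I_t$ consist of the first outcome in each of these slots. By (a), the value earned in a round up to that moment, or in a round that never becomes committed, is at most $B/g$. This totals at most $BR$.

Call an attempt *late* if its round $t$ is already committed. Call it an *escape* if, in addition, it fires a value outside $\mathrm{Bad}(\sigma(I_t))$. This set is fixed before the attempt. Thus a late attempt is an escape with conditional probability at least $1/(2M)$. The expected value of the late attempts is therefore at most twice the expected number of escapes.

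Apply (c) to the final collection of successful insertions, with $\mathcal T$ the set of committed rounds. Suppose round $t\ne t^\ast$ contains a successful escape and is not one of the $R$ exceptions. Then the challenge $r_t$ of $\sigma^\ast$ lies outside $\mathrm{Bad}(\sigma^\ast|_t)$. By Lemma 5.1 there are at most $R$ such rounds.

So at most $2R+1$ rounds contain successful escapes, and each contains at most $B$. Counting the overflowing attempt too, every run has at most $B(2R+1)+1\le3BR$ escapes. Hence $ADAPT\le BR+6BR$. ∎

Note that the policy was allowed to visit and interleave the rounds in any order.

## 6 Inapproximability of Stochastic Set Packing

We represent the game by a stochastic version of the consistency graph of Feige et al. [13]. Two known tools are needed. The first is a PCP of proximity [6], in the form due to Dinur. All distances are relative Hamming distances, and the distance to the empty set is 1.

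**Fact 6.1.** [12] *There are constants $\beta>0$ and $c_0$, and a polynomial-time algorithm that maps a circuit $C$ with input bits $w$ to a nonempty list of constraints. Each constraint involves at most $c_0$ bits among $w$ and auxiliary bits $\pi$. If $C(w)=1$, some $\pi$ satisfies all constraints. For all $w$ and $\pi$, the fraction of violated constraints is at least $\beta\cdot\mathrm{dist}(w,C^{-1}(1))$.*

**Fact 6.2.** [14, 2] *If $M_0$ is a power of 4, one can construct in time polynomial in $M_0$ a regular multigraph of constant degree on $M_0$ vertices with the following property. For every $k$ and every vertex set of density at least $\mu$, at most a fraction $(1-\mu/2)^k$ of the walks with $k$ steps avoid that set.*

**Theorem 6.1.** *There is a constant $c>0$ such that, for $\alpha=\max\{1,\,c\log n/\log\log n\}$, the $\alpha$-gap problem for Stochastic Set Packing is PSPACE-complete under polynomial-time reductions. This holds even when all values are equal.*

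*Proof.* We construct an instance with $B=1$ that represents the game.

*Variables.* Write positions and challenges as bit strings, padded to a common length. Let $\mathrm{Enc}$ be a binary linear code for these strings, with distance at least $1/4$ and length $8<L\le N^{O(1)}$. A Reed–Solomon code concatenated with the Hadamard code will do. Codewords can be recognized and inverted by linear algebra.

Introduce blocks $y_1,z_1,\dots,y_T,z_T$ of $L$ Boolean variables each. Let
$$w_t=(y_1,z_1,\dots,y_{t-1},z_{t-1},y_t,\dots,y_t),$$
with $y_t$ repeated so that there are $4T$ blocks. At least half of the blocks are copies of $y_t$. For a legal position $\sigma$ of round $t$, let $w(\sigma)$ be the value of $w_t$ given by $y_s=\mathrm{Enc}(\sigma|_s)$ and $z_s=\mathrm{Enc}(r_s)$.

A circuit of polynomial size accepts exactly these strings $w(\sigma)$. Apply Fact 6.1 to it, with auxiliary variables $\pi_t$ private to round $t$. Repeat each of the $T$ lists cyclically to a common length $M_0=N^{O(1)}$ that is a power of 4. This reduces the fraction of violated constraints by a factor of at most 2.

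*Items.* Set
$$\epsilon=\frac1{32g},\qquad\mu=\frac{\beta\epsilon}2,\qquad k=\Big\lceil\frac2\mu\ln(2g)\Big\rceil .$$
Identify the constraints of round $t$ with the vertices of the graph in Fact 6.2. Round $t$ has $g$ slots for each walk with $k$ steps. A slot holds one item for each assignment to the variables of the walk's constraints that satisfies all of them.

We view outcomes as partial assignments. A silent item gives its own assignment. An item of round $t$ that fires $r$ also assigns $z_t=\mathrm{Enc}(r)$. The constraints of round $t$ do not involve $z_t$, so this is well defined.

Two outcomes of different items *conflict* if they disagree on a variable, belong to the same slot, or both fire in the same round. Create one element for each conflicting pair and place it in the two corresponding sets. Outcomes of distinct items then fit together exactly when no two conflict.

*Conditions (a) and (b).* Condition (a) is immediate. For (b), a legal position $\sigma$ of round $t$ fixes $w_t=w(\sigma)$ and a satisfying $\pi_t$. It designates the restrictions of this assignment to the slots. Along a legal play, these assignments agree with each other and with the firings $r_t$.

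*Condition (c).* Let $I$ be a commitment for round $t$, and let $\varphi$ be any total assignment extending its outcomes. Then $\varphi$ satisfies all constraints on at least a fraction $1/g$ of the walks. Since $(1-\mu/2)^k<1/g$, it violates less than a fraction $\mu$ of the constraints of round $t$. By Fact 6.1 there is a legal position $\sigma_\varphi$ with
$$\mathrm{dist}(w_t,w(\sigma_\varphi))\le\epsilon,\qquad\text{and hence}\qquad\mathrm{dist}(y_t,\mathrm{Enc}(\sigma_\varphi))\le2\epsilon .$$
The distance of the code makes $\sigma_\varphi$ unique. If two extensions of $I$ differ in one variable, their codewords are within $4\epsilon+1/L<1/4$, so they are equal. Any two extensions are connected by such changes. Thus $\sigma_\varphi$ depends only on $I$, and we call it $\sigma(I)$.

Now let $X$ and $\sigma^\ast$ be as in (c), and extend $X$ to a total assignment. Then $w_{t^\ast}$ is within $\epsilon$ of $w(\sigma^\ast)$. So at most $8\epsilon\cdot4T=R$ of its blocks are at distance $1/8$ or more from the corresponding blocks of $w(\sigma^\ast)$.

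Consider $t\in\mathcal T\setminus\{t^\ast\}$ such that neither $y_t$ nor $z_t$ is among these blocks. The block $y_t$ is at distance less than $1/8$ from both $\mathrm{Enc}(\sigma^\ast|_t)$ and $\mathrm{Enc}(\sigma(I_t))$, so $\sigma^\ast|_t=\sigma(I_t)$. If $r$ is fired in round $t$, then $z_t=\mathrm{Enc}(r)$ is within $1/8$ of $\mathrm{Enc}(r_t)$, so $r=r_t$. This proves (c).

*Size.* There are $gM_02^{O(k)}$ slots per round, at most $2^{c_0(k+1)}$ items per slot, and $|\mathbb F|+1$ outcomes per item. The instance can be built in time $N^{O(1)}2^{O(g\log g)}$. Choose $g=\Theta(\log N/\log\log N)$. The construction is then polynomial, so $n\le N^{O(1)}$ and $g=\Omega(\log n/\log\log n)$. By Lemma 5.2, true and false formulas are separated by a factor $g/14$. ∎

**Corollary 6.1.** *Unless $PSPACE=MA$, Stochastic Set Packing has no short policies with approximation ratio $o(\log n/\log\log n)$.*

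*Proof.* Short policies with ratio $\alpha/2$ put the $\alpha$-gap problem in MA, as follows. If $v_{\max}\ge V/\alpha$, then $ADAPT\geq V/\alpha$ and Arthur accepts. Otherwise Merlin sends a circuit, and Arthur simulates it, treating an invalid move as a stop. Every run has value at most $nv_{\max}$, so polynomially many runs estimate the expectation within $v_{\max}/3$ with high probability. This distinguishes value at least $2V/\alpha$ from value below $V/\alpha$. Now apply Theorem 6.1. ∎

## 7 Inapproximability of Stochastic $b$-matching

In Set Packing, an item must detect a wrong challenge through its own conflicts, and its identity carries only $\log n$ bits. With larger capacities, several items can detect it jointly. We exploit this by decoding a low-degree extension along lines, as in [3]. No PCP is needed.

**Theorem 7.1.** *There is a constant $c>0$ and a reduction, running in time $2^{O(\log^2N)}$, from quantified formulas of length $N$ to the $d^{c/B}$-gap problem for Stochastic $b$-matching. The instances have a uniform capacity $B=\Theta(\sqrt{\log d})$ and $d=n^{\Theta(1)}$, so the gap is $2^{\Theta(\sqrt{\log n})}$.*

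*Proof.* Let $g$ be the least power of two that is at least $N$. Let $C_t$ be a circuit of fan-in two and polynomial size that accepts exactly the legal positions of round $t$. Choose $m=\Theta(\log N)$ so that the wires of each $C_t$ can be named by distinct points of $\{0,1\}^m$. Set $B=3(m+1)$. Let $\mathbb K$ be a field whose size $q$ is the least power of two that is at least $2g(B+1)$.

*Items.* The slots of a round are the points $x\in\mathbb K^m$, so $M=q^m$. Slot $x$ of round $t$ holds the items $(t,x,a)$ for $a\in\mathbb K$.

A *reading* of wire $p$ of $C_t$ is a set of $m+1$ items of round $t$ whose points are distinct and lie on a line through $p$. Interpolate their symbols $a$ by a polynomial of degree at most $m$ on this line. The *result* of the reading is the value of this polynomial at $p$.

We use two kinds of tests on wire values, each involving at most three wires.

- The *circuit tests* say that each wire of $C_t$ carries a bit, that each gate is evaluated correctly, and that the output is 1.
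- The *prefix tests* say, for $t<t'$, that each input wire of $C_t$ agrees with the corresponding input wire of $C_{t'}$.

*Elements.* Besides the private elements there are three kinds, all of capacity $B$.

1. Each slot has an element used by all its items. Each round has an element used by all its firing outcomes.
2. Take a test and a line through each of its wires, in the round of that wire. Take a set $Z$ of $B+1$ items on these lines that contains readings whose results violate the test. Create an element used by all outcomes of the items in $Z$.
3. Take $t<t'$, a value $r\in\mathbb F$, an input wire $p$ of $C_{t'}$ that carries a bit of $r_t$, and a line through $p$. Take a set $Z$ of $B$ items of round $t'$ on this line that contains a reading of $p$ whose result differs from the corresponding bit of $r$. Create an element used by all outcomes of the items in $Z$, and by every item of round $t$ when it fires $r$.

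*Conditions (a) and (b).* The elements of the first kind give (a). For (b), let $\sigma$ be a legal position of round $t$. Let $f$ be the multilinear polynomial whose values on $\{0,1\}^m$ are the wire values of $C_t$ on $\sigma$, with zeros at unused points. Designate the items $(t,x,f(x))$.

The restriction of $f$ to a line has degree at most $m$. So every reading made of designated items returns the true wire value. Along a legal play these values pass all tests, and no set $Z$ of the second kind is fully designated. An element of the third kind can overflow only if all of $Z$ is designated and the single firing in round $t$ has value $r$. Then $r=r_t$, contradicting the choice of $Z$. Elements of the first kind are used at most once. This proves (b).

*Condition (c).* A commitment $I$ occupies $q^m/g$ points. The $(q^m-1)/(q-1)$ lines through a wire $p$ cover $\mathbb K^m$. So one of them contains at least $(q-1)/g\ge B+1$ points of $I$. For each wire, fix such a line and a reading on it from $I$, by a rule depending only on $I$. Assign the result of this reading to the wire.

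Suppose these values violate a circuit test. The readings involved contain at most $3(m+1)=B$ items. Adding items of $I$ from one of the chosen lines, we obtain a set $Z$ of exactly $B+1$ items as in the second kind. Its element overflows, which contradicts the feasibility of $I$. Hence the input wires spell a legal position $\sigma(I)$.

Now let $I_t$ and $I_{t^\ast}$ lie in one feasible collection, with $t<t^\ast$. The same argument for prefix tests gives $\sigma(I_{t^\ast})|_t=\sigma(I_t)$. Suppose a value $r$ fired in round $t$ differs in some bit from the challenge $r_t$ of $\sigma(I_{t^\ast})$. Extend the reading of that bit to $B$ items of $I_{t^\ast}$ on its line. Together with the firing, they overflow an element of the third kind. So (c) holds, with no exceptional rounds.

*Size.* We have $n=Tq^{m+1}=2^{\Theta(\log^2N)}$. There are $N^{O(1)}$ tests and choices of $(t,t',r,p)$. For each, there are at most $q^{3m}$ choices of lines and at most $(3q^2)^{B+1}$ choices of $Z$. Including the private elements, $n\le d\le2^{O(\log^2N)}$, and the instance can be built in time $2^{O(\log^2N)}$. In particular, $B=\Theta(\sqrt{\log d})$ and $d^{1/B}=N^{\Theta(1)}$.

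By Lemma 5.2 the two cases are separated by a factor $g/(14B)$. For large $N$ this exceeds $\sqrt N$, which is at least $d^{c/B}$ for a suitable $c>0$. ∎

The proof of Corollary 6.1 now gives the following.

**Corollary 7.1.** *Unless PSPACE has Merlin–Arthur proofs of quasi-polynomial length and verification time, the instances of Theorem 7.1 have no short policies with ratio $d^{o(1/B)}$.*

Under this assumption and for these capacities, the non-adaptive $O(d^{1/B})$-approximation of [10] is optimal among all short policies, up to the constant in the exponent. This holds however much time is spent on finding the policy.
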